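# A (1/α + ε)-Approximation for the Single-Sink Gilbert–Steiner Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the single-sink Gilbert–Steiner problem, demands in an undirected graph must be routed to a root. An edge of length $c$ that carries $x$ units costs $c\cdot x^\alpha$, for a fixed $\alpha\in(0,1)$. The problem interpolates between Steiner tree ($\alpha=0$) and shortest paths ($\alpha=1$). The best published approximation ratio known to us is 20.41, inherited from single-sink buy-at-bulk.

For all fixed $\alpha$ and $\varepsilon>0$, we give a randomized polynomial-time algorithm with expected ratio $1/\alpha+\varepsilon$. This is optimal to first order as $\alpha\to1$: we prove that it is NP-hard to approximate the problem within $1+(1-o(1))(1-\alpha)$. Together with a simple algorithm for small exponents, we obtain expected ratio 3.94 for every fixed $\alpha\in(0,1)$.

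We split the problem, at a loss of $1+\varepsilon$, into phases that use only components with a constant number of terminals. Each phase is then handled by the iterative randomized rounding technique of Byrka, Grandoni, Rothvoß and Sanità.

## 1. Introduction

We are given a connected undirected $n$-node graph $G=(V,E)$ with nonnegative edge lengths $c$, a root $r$, and terminals $R\subseteq V\setminus\{r\}$ with positive integer demands $d_v$, written in binary. Let $f$ be a concave increasing function with $f(0)=0$. For a tree $T$ containing $R\cup\{r\}$, the *load* $d_T(e)$ of an edge is the total demand that $e$ separates from $r$. The goal is to minimize

$$\operatorname{cost}(T):=\sum_{e\in T}c(e)\,f(d_T(e)).$$

We write $T^*$ for an optimal tree and $opt$ for its cost. The case $f(x)=x^\alpha$ is the *single-sink Gilbert–Steiner problem*. It goes back to Gilbert's work on communication networks [10], and it is the basic discrete model of branched transport [2, 21].

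Constant-factor approximations follow from work on single-sink buy-at-bulk. Guha, Meyerson and Munagala [14] obtained the first constant. For the splittable version, the ratio was later reduced to 216 [20], 76.8 [15], 24.92 [12] and 20.41 [13]. These algorithms round the cost function to a geometric sequence of cable types and aggregate the demand one cable type at a time. Both steps lose constant factors.

Far better ratios are known for Steiner tree, and they rest on two ideas. First, by a theorem of Borchers and Du [3], a near-optimal tree can be assembled from *components* with a constant number of terminals. Second, one can optimize over all such components at once. Byrka, Grandoni, Rothvoß and Sanità [4] solve a linear program over components, sample one component, contract it, and repeat. This *iterative randomized rounding* has ratio $\ln4+\varepsilon$. The bound was recently improved [16, 17], and the best ratio is now 1.288 [17].

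Neither idea applies directly when $\alpha>0$. The cost of a piece of the tree depends on the flow that other pieces send through it. Hence a component has no price of its own, and it does not become free once it has been bought.

### 1.1 Our Results and Techniques

For $0<\alpha\le\beta<1$, call $f$ *$(\alpha,\beta)$-regular* if it is concave and increasing, $f(0)=0$, and

$$\lambda^\alpha f(x)\le f(\lambda x)\le\lambda^\beta f(x)\qquad\text{for all }x>0,\ \lambda\ge1. \tag{1}$$

The function $x^\alpha$ is $(\alpha,\alpha)$-regular. We assume that $f$ can be evaluated exactly. For $x^\alpha$, polynomially many bits of precision suffice, and the error is absorbed in $\varepsilon$.

**Theorem 1.** *Fix $0<\alpha\le\beta<1$ and $\varepsilon>0$. For $(\alpha,\beta)$-regular cost functions, the single-sink problem in undirected graphs has a randomized polynomial-time algorithm with expected approximation ratio $1/\alpha+\varepsilon$.*

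The ratio is $2+\varepsilon$ for square-root costs and $3/2+\varepsilon$ for $x^{2/3}$. Near $\alpha=1$ we have $1/\alpha=1+(1-\alpha)+O((1-\alpha)^2)$, and the linear term cannot be improved.

**Theorem 2.** *For every $\eta\in(0,1)$ there is an $\alpha_0<1$ with the following property. For every fixed $\alpha\in[\alpha_0,1)$, it is NP-hard to approximate the single-sink Gilbert–Steiner problem within $1+(1-\eta)(1-\alpha)$, even with unit demands.*

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the approximation threshold of the problem is $1+(1-\alpha)+o(1-\alpha)$ as $\alpha\to1$.

For small $\alpha$, a combination of known ideas does better than Theorem 1.

**Theorem 3.** *Fix $\alpha\in(0,1/2]$ and $\varepsilon>0$. A $\rho$-approximation for Steiner tree yields a randomized polynomial-time algorithm for the single-sink Gilbert–Steiner problem with expected ratio $\mathrm e\rho\,2^{-\alpha}/(1-\alpha)+\varepsilon$.*

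**Corollary 4.** *For every fixed $\alpha\in(0,1)$, the single-sink Gilbert–Steiner problem has a randomized polynomial-time algorithm with expected ratio 3.94.*

The algorithm of Theorem 1 uses thresholds $W_0<W_1<\cdots$, where consecutive thresholds differ by a large constant factor. Phase $i$ starts with packets of size at least $W_{i-1}$. It merges them into packets of size at least $W_i$, or delivers them to the root. Each merge involves a constant number of packets, so its optimal cost can be computed. These merges are our components.

A merged packet is placed at one of its members, chosen with probability proportional to size. The expected load of an edge of $T^*$ therefore never increases, and the same tree $T^*$ serves as a benchmark in every phase. After a random shift of the thresholds, an edge is charged significantly only in the phase that contains its load. This takes the place of the Borchers–Du theorem.

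Within a phase we solve a set partitioning LP, sample a component, remove its packets, and solve the LP again. For *every* set of remaining packets, $T^*$ can be cut afresh into components (Lemma 7). The expected remaining load of each edge decays like $\mathrm e^{-t}$. The price of the edge then decays like $\mathrm e^{-\alpha t}$, which integrates to $1/\alpha$.

Our results have clear limits. They do not cover arbitrary concave costs, such as rent-or-buy, and they do not improve the ratio for Steiner tree. The upper and lower bounds meet only to first order at $\alpha=1$.

### 1.2 Related Work

The rounding loop is that of [4], with removal in place of contraction. Moving merged demand to a random member is due to Meyerson, Munagala and Plotkin [18]. Our potential is a continuous form of Rosenthal's potential for fair cost sharing (see [1]).

Li, Zeng, Zhang and Zhang [17] reduce Steiner tree to a set partitioning LP by shifting thresholds on edge *lengths*. Our thresholds are on *loads*, and the two sides of (1) are what separate the phases. Goel and Post [11] construct a single tree that is a constant approximation for all concave costs at once.

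Theorem 3 combines the tree aggregation of [15] with the randomized geometric rounding used for multicast with priorities [6]. Theorem 2 builds on Feige's hardness of covering [9]. Its entropy estimate is the one behind the tight hardness of minimum entropy set cover, due to Cardinal, Fiorini and Joret [5].

## 2. A Random-Sink Component Relaxation

It is convenient to work with flows. A *flow* $\varphi$ assigns values $\varphi(u,v)=-\varphi(v,u)$ to the edges, and its cost is $\sum_{\{u,v\}}c(u,v)f(|\varphi(u,v)|)$. Since $f$ is increasing and subadditive, a sum of flows costs at most the sum of their costs.

A *mass vector* is a vector $m\in\mathbb R^R_{\ge0}$. A flow *moves $m$ to $m'$* if its net outflow is $m_v-m'_v$ at each $v\in R$, and zero at every other node except $r$.

**Lemma 5.** *From a flow that moves $d$ to $0$, one can compute in polynomial time a feasible tree of no larger cost.*

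*Proof.* Suppose the support contains a cycle, and add $t$ units of flow around it. The cost is concave in $t$ on the maximal interval around $0$ in which no edge changes direction. If this interval is bounded, one of its endpoints is no worse than $t=0$. If it is a half-line, the cost does not increase towards its endpoint. In both cases an edge leaves the support.

We end with a forest. Only $r$ has net inflow, so every terminal lies in the tree containing $r$, and the flow on each edge equals its load. ∎

In particular, in Sections 2–4 we may replace $G$ by its metric closure. For a mass vector $m$, a set $U\subseteq R$ and an edge $e\in T^*$, let $m_U(e)$ be the mass of the terminals in $U$ that $e$ separates from $r$. We abbreviate $m(e):=m_R(e)$, so that $d(e)$ is the load of $e$ in $T^*$.

Fix a mass vector $m$, a threshold $W$, and a set $U$ of terminals with $0<m_v<W$. A *component* is a nonempty set $J\subseteq U$ of mass $m(J)<2W$. Its *sink* is defined as follows.

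- If $m(J)<W$, the sink is $r$.
- If $m(J)\ge W$, the sink is a random member of $J$, equal to $s$ with probability $m_s/m(J)$.

Let $opt(J,s)$ be the minimum cost of a flow that brings all the mass of $J$ to the node $s$. The *price* of $J$ is $p(J):=\mathbb E[opt(J,\operatorname{sink}(J))]$. Our relaxation has one variable for each component:

$$lp(U):=\min\Big\{\sum_Jp(J)z_J\ :\ \sum_{J\ni v}z_J=1\ \ \forall v\in U,\quad z\ge0\Big\}.\tag{LP}$$

It is feasible because singletons are components.

**Lemma 6.** *If every mass in $U$ is at least $2W/k$ for a constant $k$, then (LP) can be solved in polynomial time.*

*Proof.* Components have fewer than $k$ terminals, so there are at most $n^k$ of them. By Lemma 5, applied with root $s$, the value $opt(J,s)$ is attained by a tree. It can therefore be computed by the standard dynamic program [7, 8]. We have $opt(\{v\},s)=c(v,s)f(m_v)$, and for $|J|\ge2$,

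$$opt(J,s)=\min_{u\in V,\ \emptyset\ne J'\subsetneq J}\big\{opt(J',u)+opt(J\setminus J',u)+c(u,s)f(m(J))\big\}.\qquad∎$$

The next lemma compares (LP) with $T^*$. Define

$$h_W(x):=f(\min\{x,W\})+\frac{f(W)}W\min\{x,W\}.$$

This function is concave and nondecreasing. Its first term pays for collecting a component, and its second term pays for the trip to the random sink.

**Lemma 7 (Cutting Lemma).** *The set $U$ can be partitioned into components of total price at most $\sum_{e\in T^*}c(e)\,h_W(m_U(e))$. In particular, this sum is an upper bound on $lp(U)$.*

*Proof.* Process $T^*$ from the leaves to the root. Every node passes to its parent a possibly empty *pile* of terminals, of mass less than $W$.

At a node $v$, take the piles received from its children, together with the pile $\{v\}$ if $v\in U$. Merge them one at a time. Whenever the accumulated mass reaches $W$, close a component at $v$ and start a new pile. This component has mass less than $2W$. Pass the remainder to the parent. If the remainder at the root is nonempty, it forms one last component, with sink $r$.

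Let $y_e$ be the mass of the pile that crosses $e$. Then $y_e\le\min\{m_U(e),W\}$. Piles are never split, so each nonempty pile ends up in a single component. Let $E_J$ be the set of edges whose piles end up in $J$. These edge sets are disjoint.

Suppose $J$ is closed at $v$. Bringing its mass to $v$ along $T^*$ costs $\sum_{e\in E_J}c(e)f(y_e)$. For the remainder at the root, nothing more is needed. Otherwise, send the whole mass from $v$ to the random sink. The expected cost of this trip is

$$\frac{f(m(J))}{m(J)}\sum_{s\in J}m_s\,c(v,s)\ \le\ \frac{f(W)}W\sum_{e\in E_J}c(e)\,y_e.$$

Here we used the triangle inequality and the fact that $f(x)/x$ is nonincreasing. Thus $p(J)\le\sum_{e\in E_J}c(e)h_W(y_e)$. Summing over the components proves the lemma. ∎

## 3. Iterative Randomized Rounding

In this section we prove Theorem 1. Set

$$\tau:=\min\{\alpha/2,\ 1-\beta\},\qquad w:=\Big\lceil\frac{16}{\alpha\tau\varepsilon}\Big\rceil.$$

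The algorithm is shown in Figure 1.

> (1) Choose $\sigma\in\{0,\dots,w-1\}$ uniformly at random. Let $W_i:=2^{\sigma+(i-1)w}$ for $i\ge0$, and set $m:=d$.
>
> (2) For $i=1,2,\dots$, as long as $m\ne0$, run phase $i$. Set $U:=\{v:0<m_v<W_i\}$ and repeat the following steps until $U=\emptyset$.
>
> - (2a) Compute an optimal solution $z$ of (LP) for $U$ and the threshold $W_i$.
> - (2b) Draw a component $J$ with probability proportional to $z_J$, and then draw its sink $s$.
> - (2c) Buy a cheapest flow that brings the mass of $J$ to $s$. Update $m$, and set $U:=U\setminus J$.
>
> (3) Apply Lemma 5 to the sum of the flows bought.

**Figure 1:** The algorithm of Theorem 1. Mass that reaches $r$ is removed from $m$.

The analysis has three steps. Lemma 8 records what is preserved from one phase to the next. Lemma 9 charges the cost of a phase to the edges of $T^*$. Lemma 10 adds up the charges to one edge over all phases. Once $m=0$, we regard all later phases as empty.

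**Lemma 8.** *At the start of phase $i$, every positive mass is at least $W_{i-1}$, and $\mathbb E[m_v\mid\sigma]\le d_v$ for every terminal $v$. The algorithm runs in polynomial time.*

*Proof.* Initially all masses are at least $1>W_0$. During phase $i$, a terminal outside the initial set $U$ keeps its mass. A terminal in that set ends with mass $0$, or with mass $m(J)\ge W_i$. This proves the first claim.

Condition on the history up to the choice of $J$. If the sink is random, each $v\in J$ has expected new mass $\frac{m_v}{m(J)}\,m(J)=m_v$. If the sink is $r$, the new mass is $0$. Other masses do not change. This proves the second claim.

The total mass never increases. Hence the first phase with $W_i>\sum_vd_v$ delivers everything to $r$, and the number of phases is polynomial. Each phase has at most $n$ iterations. By the first claim, Lemma 6 applies with $k=2^{w+1}$. ∎

Define the potential

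$$H_W(x):=\int_0^x\frac{h_W(u)}u\,du.$$

Its derivative $h_W(x)/x$ is nonnegative and nonincreasing, so $H_W$ is nondecreasing and concave. By (1), we have $f(u)\le(u/x)^\alpha f(x)$ for $u\le x$. Integrating gives

$$H_W(x)\le\frac{f(x)}\alpha+x\,\frac{f(W)}W\qquad\text{for }x\le W,\tag{2}$$

$$H_W(x)\le f(W)\Big(\frac1\alpha+1+2\ln\frac xW\Big)\qquad\text{for }x\ge W.\tag{3}$$

**Lemma 9.** *Suppose a phase with threshold $W$ starts with the mass vector $m$. Its expected cost is at most $\sum_{e\in T^*}c(e)H_W(m(e))$.*

*Proof.* Let $\Phi(U):=\sum_{e\in T^*}c(e)H_W(m_U(e))$. This depends only on $U$, because a terminal keeps its mass as long as it stays in $U$.

Consider one iteration, and let $Z:=\sum_Jz_J$. Its expected cost is $lp(U)/Z$. By the constraints of (LP), every terminal of $U$ belongs to the sampled component $J$ with probability exactly $1/Z$. Hence $\mathbb E[m_J(e)]=m_U(e)/Z$.

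For an edge with $m_U(e)>0$, concavity gives

$$H_W(m_U(e))-H_W(m_{U\setminus J}(e))\ \ge\ m_J(e)\,\frac{h_W(m_U(e))}{m_U(e)}.$$

Take expectations, sum over the edges, and apply the Cutting Lemma:

$$\mathbb E[\Phi(U)-\Phi(U\setminus J)]\ \ge\ \frac1Z\sum_{e\in T^*}c(e)h_W(m_U(e))\ \ge\ \frac{lp(U)}Z.$$

So the expected decrease of $\Phi$ pays for the iteration. By induction on $|U|$, the expected cost of finishing the phase is at most $\Phi(U)$. Finally, $m_U(e)\le m(e)$. ∎

**Lemma 10.** *Fix $\sigma$ and an edge $e\in T^*$ with load $x:=d(e)>0$. Let $X_i$ be the value of $m(e)$ at the start of phase $i$. Then*

$$\sum_{i\ge1}\mathbb E[H_{W_i}(X_i)]\ \le\ \frac{f(x)}\alpha\Big(1+4\sum_{i\ge0}\min\Big\{\frac{W_i}x,\frac x{W_i}\Big\}^{\tau}\Big).$$

*Proof.* By Lemma 8, we have $\mathbb E[X_i]\le x$, and $X_i$ is either $0$ or at least $W_{i-1}$. Jensen's inequality and the monotonicity of $H_W(y)/y$ give

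$$\mathbb E[H_{W_i}(X_i)]\ \le\ \min\Big\{H_{W_i}(x),\ \ x\,\frac{H_{W_i}(W_{i-1})}{W_{i-1}}\Big\}.\tag{4}$$

We use two consequences of (1). If $W\le x$, then $f(W)\le f(x)(W/x)^\alpha$. If $W\ge x$, then $xf(W)/W\le f(x)(x/W)^{1-\beta}$. There are three kinds of phases.

*Early phases, with $W_i\le x$.* Put $y:=x/W_i\ge1$. Since $\ln y\le\frac2\alpha(y^{\alpha/2}-1)$, inequality (3) and the first bound in (4) give

$$\mathbb E[H_{W_i}(X_i)]\le f(x)\,y^{-\alpha}\Big(\frac2\alpha+2\ln y\Big)\le\frac{4f(x)}\alpha\,y^{-\alpha/2}.$$

*The unique phase with $W_{i-1}\le x<W_i$.* Inequality (2) and the first bound in (4) give

$$\mathbb E[H_{W_i}(X_i)]\le\frac{f(x)}\alpha+f(x)\Big(\frac x{W_i}\Big)^{1-\beta}.$$

*Late phases, with $x<W_{i-1}$.* Inequality (2) and the second bound in (4) give

$$\mathbb E[H_{W_i}(X_i)]\le\frac{f(x)}\alpha\Big(\frac x{W_{i-1}}\Big)^{1-\beta}+f(x)\Big(\frac x{W_i}\Big)^{1-\beta}.$$

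The main term $f(x)/\alpha$ occurs once. Each threshold $W_i\le x$ contributes at most $\frac4\alpha f(x)(W_i/x)^\tau$. Each threshold $W_i>x$ occurs in two phases and contributes at most $\frac2\alpha f(x)(x/W_i)^\tau$ in total. ∎

*Proof of Theorem 1.* The flows bought move $d$ to $0$, so the output is feasible and costs at most their total cost.

Distinct pairs $(\sigma,i)$ give distinct powers of two as thresholds. Hence, for every $x>0$,

$$\mathbb E_\sigma\sum_{i\ge0}\min\Big\{\frac{W_i}x,\frac x{W_i}\Big\}^\tau\le\frac1w\sum_{j\in\mathbb Z}\min\Big\{\frac{2^j}x,\frac x{2^j}\Big\}^\tau\le\frac2{w(1-2^{-\tau})}\le\frac4{w\tau}.$$

By Lemmas 9 and 10, the expected total cost is at most

$$\sum_{e\in T^*}c(e)f(d(e))\Big(\frac1\alpha+\frac{16}{\alpha\tau w}\Big)\le\Big(\frac1\alpha+\varepsilon\Big)opt.\qquad∎$$

The factor $1/\alpha$ comes entirely from the rounding. Suppose each phase used a cheapest partition into components instead. By Lemma 7, we could then replace $H_W$ by $h_W\le H_W$. The main term in Lemma 10 would become $f(x)$, and the expected cost would be at most $(1+\varepsilon)opt$. This is the analogue of the Borchers–Du theorem for regular costs.

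## 4. An Approximation for Small Exponents

Let $f(x)=x^\alpha$ with $\alpha\le1/2$. When $f$ grows slowly, a single Steiner tree can carry out an entire phase. We use a form of the aggregation step of [15].

**Lemma 11.** *Let $W>0$, and let $S$ be a tree containing $r$ and the support of $m$. One can sample a mass vector $m'$, whose entries are multiples of $W$, and a flow on $S$ that moves $m$ to $m'$, such that $\mathbb E[m']=m$ and the expected cost is at most $(W/2)^\alpha c(S)$. The total mass grows by at most $W$.*

*Proof.* Order the terminals in $S$ by a depth-first search from $r$. Give them consecutive half-open intervals of lengths $m_v$ on the real line. Choose $u\in[0,W)$ uniformly. Let $m'_v$ be $W$ times the number of points of $u+W\mathbb Z$ in the interval of $v$. Then $\mathbb E[m']=m$, and the total mass changes by less than $W$. The root supplies or absorbs the difference.

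The terminals below an edge of $S$ occupy a single interval. Write its length as $(j+a)W$, with $j$ an integer and $a\in[0,1)$. The absolute flow on the edge is $aW$ with probability $1-a$, and $(1-a)W$ with probability $a$. Its mean is $2a(1-a)W\le W/2$. Jensen's inequality completes the proof. ∎

*Proof of Theorem 3.* Let $K:=\mathrm e^{1/\alpha}>6$. Choose $\theta\in[0,1)$ uniformly, and set $W_i:=K^{i-1+\theta}$. Start with $m=d$.

In phase $i\ge1$, compute a $\rho$-approximate Steiner tree $S_i$ on $r$ and the support of $m$. If the total mass is at most $W_i/2$, send it to $r$ along $S_i$ and stop. Otherwise apply Lemma 11 with $W=W_i$. At the end, apply Lemma 5.

Let $D:=\sum_vd_v$. At the start of phase $i$, the total mass is at most $D+2W_{i-1}$. This is at most $W_i/2$ once $W_{i-1}\ge D$, so there are polynomially many phases.

Fix $\theta$. At the start of phase $i$, positive masses are at least $W_{i-1}$, and $\mathbb E[m]\le d$. Therefore $\Pr[m(e)>0]\le\min\{1,d(e)/W_{i-1}\}$ for each $e\in T^*$. The edges with $m(e)>0$ connect the support of $m$ to $r$. Since $W_i^\alpha=\mathrm e\,W_{i-1}^\alpha$, the expected cost of phase $i$ is at most

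$$\mathrm e\rho\,2^{-\alpha}\sum_{e\in T^*}c(e)\,W_{i-1}^\alpha\min\Big\{1,\frac{d(e)}{W_{i-1}}\Big\}.$$

Now average over $\theta$. For every $x>0$,

$$\mathbb E_\theta\sum_{i\ge0}W_i^\alpha\min\Big\{1,\frac x{W_i}\Big\}\le\frac1{\ln K}\int_0^\infty W^{\alpha-1}\min\Big\{1,\frac xW\Big\}\,dW=\frac{x^\alpha}{1-\alpha}.$$

This gives the stated ratio. The term $\varepsilon$ allows for finite precision. ∎

*Proof of Corollary 4.* For $\alpha\ge0.254$, use Theorem 1, noting that $1/0.254<3.938$. For smaller $\alpha$, use Theorem 3 with the polynomial-time 1.288-approximation for Steiner tree [17, Theorem 1.1]. The function $1.288\,\mathrm e\,2^{-\alpha}/(1-\alpha)$ is increasing, and it is below 3.936 at $\alpha=0.254$. ∎

With $\rho=\ln4+\varepsilon$ from [4], switching at $\alpha=0.238$ gives the ratio 4.21.

## 5. Hardness of Approximation

We need Feige's covering gap [9] with bounded set sizes and bounded frequencies. To make these bounds explicit, we include a short derivation.

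An instance of *Label Cover* consists of a biregular bipartite graph $(A,A',F)$, label sets $\Sigma$ for $A$ and $\Sigma'$ for $A'$, and maps $\pi_{uv}:\Sigma\to\Sigma'$ for the edges $uv\in F$. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$.

For every $\xi>0$, it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most a $\xi$-fraction can. This holds with degrees and label sets of size bounded in terms of $\xi$. It follows from parallel repetition [19] applied to 3SAT-5 [9].

**Lemma 12.** *For every $\delta\in(0,1)$ there is a constant $B\ge2$ with the following property. Consider set systems on $N$ elements in which all sets have the same size $k\le B$, and every element lies in at least one and at most $B$ sets. Let $t:=N/k$. It is NP-hard to distinguish the following cases.*

- *Yes: some $t$ sets partition the elements.*
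- *No: for every $j$, any $j$ sets leave at least $(\mathrm e^{-j/t}-\delta)N$ elements uncovered.*

*Proof.* Choose an integer $q\ge2$ such that $(1-1/q)^{q\zeta}\ge\mathrm e^{-\zeta}-\delta/2$ for all $\zeta\in[0,\ln(1/\delta)]$.

The elements are the tuples $(v,u_1,\dots,u_q,g)$, where $v\in A'$, the $u_i$ are neighbors of $v$ (not necessarily distinct), and $g:\Sigma'\to\{1,\dots,q\}$. There is a set $S_{u,a}$ for each $u\in A$ and $a\in\Sigma$. It contains the tuples for which some $i$ satisfies $u_i=u$ and $g(\pi_{uv}(a))=i$.

By biregularity, every set has size $N/|A|$, so $t=|A|$. Sizes and frequencies are bounded in terms of $q$ and $\xi$. If some element lies in no set, we can recognize a No instance directly.

Suppose a labeling satisfies all edges, and choose $S_{u,a}$ whenever $a$ is the label of $u$. If $v$ has label $b$, a tuple starting with $v$ is covered exactly once, by the set of $u_{g(b)}$. This is the Yes case.

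Now suppose that at most a $\xi$-fraction of the edges can be satisfied. Choose any $\zeta t$ sets, where we may assume $\zeta\le\ln(1/\delta)$. Let $L_u$ be the list of labels chosen at $u$. For a uniformly random element, put $P_i:=\pi_{u_iv}(L_{u_i})$. Each $u_i$ is uniform in $A$, so $\mathbb E|L_{u_i}|=\zeta$.

Fix $\Lambda\ge1$ and $i\ne i'$. Let $p$ be the probability that $P_i\cap P_{i'}\ne\emptyset$ and both lists have size at most $\Lambda$. Label each $u$ at random from its list. Label each $v$ by projecting an independent random label from the list of a random neighbor. Where a list is empty, use any label. This satisfies at least a $p/\Lambda^2$-fraction of the edges in expectation, so $p\le\Lambda^2\xi$.

By Markov's inequality and a union bound, the sets $P_i$ are pairwise disjoint except with probability $q\zeta/\Lambda+q^2\Lambda^2\xi$. We make this at most $\delta/2$ by choosing first $\Lambda$ and then $\xi$.

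When the $P_i$ are disjoint, the probability over $g$ that the element is uncovered is at least $(1-1/q)^{\sum_i|L_{u_i}|}$. By Jensen's inequality, this quantity has unconditional expectation at least $(1-1/q)^{q\zeta}$. Hence at least an $(\mathrm e^{-\zeta}-\delta)$-fraction of the elements is uncovered. ∎

In the No case, any assignment of elements to sets must use many sets only partially.

**Lemma 13.** *In the No case, assign every element to a set containing it. Let $y_S$ be the number of elements assigned to $S$. Then*

$$\sum_{S:\,y_S>0}y_S\ln\frac k{y_S}\ \ge\ \kappa N,\qquad\text{where }\kappa:=1-\delta-2\delta\ln(1/\delta).$$

*Proof.* For $0<y\le k$ we have

$$y\ln\frac ky=\int_0^1\big(\min\{y,\theta k\}-\theta y\big)\frac{d\theta}\theta,$$

and the integrand is nonnegative.

Fix $\theta$, and suppose that $\zeta t$ sets have $y_S>\theta k$. The elements that they leave uncovered are assigned to other sets. Therefore

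$$\sum_S\min\{y_S,\theta k\}\ \ge\ (\theta\zeta+\mathrm e^{-\zeta}-\delta)N\ \ge\ \big(\theta+\theta\ln(1/\theta)-\delta\big)N.$$

Subtract $\theta N$, divide by $\theta$, and integrate over $[\delta,1]$. The result is $\kappa N$. ∎

Fix a rational $\ell\in(0,1/3]$. Build a graph with the root $r$, one node for each set, and one terminal of unit demand for each element. Join every set to $r$ by an edge of length $1$, and to each of its elements by an edge of length $\ell$. Write $\gamma:=1-\alpha$.

In the Yes case, the partition gives a tree of cost $N\ell+tk^\alpha=N(\ell+k^{-\gamma})$. In the No case, a tree could try to build large loads by passing from set to set through the elements. The next lemma shows that this gains almost nothing.

**Lemma 14.** *If $\gamma$ is small enough in terms of $B$ and $\ell$, there is an assignment of the elements to sets containing them such that*

$$opt\ \ge\ N\ell+\sum_Sy_S^\alpha-2\gamma^2N.$$

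*Proof.* Let $T$ be an optimal tree in this graph. Its cost is at most $(1+\ell)N\le2N$. Call an edge *heavy* if its load exceeds $Y:=\gamma^{-6}$, and *light* otherwise. For $\alpha\ge1/2$, a heavy edge costs at least $\ell\gamma^{-3}$. So there are at most $2\gamma^3N/\ell$ heavy edges.

Let $L:=\lceil2/\ell\rceil$. Call an element *bad* if one of the first $L$ edges on its path to $r$ is heavy. The graph without $r$ has maximum degree at most $B$, so each heavy edge makes at most $B^L$ elements bad. For small $\gamma$, at most $\gamma^2N$ elements are bad.

Call an element *direct* if its path to $r$ has two edges. Every other path has length at least $1+3\ell$. Consider an element that is neither direct nor bad. The light edges on its path have total length at least $\min\{1+3\ell,L\ell\}=1+3\ell$.

Let $x_e$ be the load of $e$, and let $s_e$ be the number of direct elements that use $e$. By concavity, every light edge satisfies

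$$x_e^\alpha\ge s_e^\alpha+\alpha Y^{-\gamma}(x_e-s_e).$$

Heavy edges satisfy $x_e^\alpha\ge s_e^\alpha$. The factor $\alpha Y^{-\gamma}=(1-\gamma)\gamma^{6\gamma}$ tends to $1$ as $\gamma\to0$. Thus $\alpha Y^{-\gamma}(1+3\ell)\ge1+\ell$ for small $\gamma$. If $N'$ elements are not direct, we obtain

$$opt\ \ge\ \sum_{e\in T}c(e)s_e^\alpha+(1+\ell)(N'-\gamma^2N).$$

Assign each direct element to its parent in $T$. The sum on the right is the cost of routing these elements through their sets. Assign each remaining element to any set containing it. By subadditivity, this adds at most $1+\ell$ per element. The full assignment has routing cost $N\ell+\sum_Sy_S^\alpha$, and the lemma follows. ∎

*Proof of Theorem 2.* Choose $\delta$ and $\ell$ so small that $\kappa/(1+\ell)>1-\eta$. This fixes $B$. In the No case, Lemma 13 and the inequality $(k/y)^\gamma\ge1+\gamma\ln(k/y)$ give

$$\sum_Sy_S^\alpha=k^{-\gamma}\sum_{S:\,y_S>0}y_S\Big(\frac k{y_S}\Big)^\gamma\ \ge\ k^{-\gamma}N(1+\gamma\kappa).$$

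By Lemma 14, the optimum in the No case exceeds the bound $N(\ell+k^{-\gamma})$ of the Yes case by a factor of at least

$$1+\gamma\cdot\frac{\kappa\,k^{-\gamma}-2\gamma}{\ell+k^{-\gamma}}.$$

As $\gamma\to0$, the fraction tends to $\kappa/(1+\ell)$, uniformly over $k\le B$. It therefore exceeds $1-\eta$ for all sufficiently small $\gamma$. ∎

Two questions remain open. The first is whether a ratio below 2 is possible for every $\alpha\in(0,1)$. Theorem 1 gives this only for $\alpha>1/2$. For smaller exponents it seems necessary to let later components reuse the edges of earlier ones, as contraction does in [4].

The second question is whether small ratios are possible for all concave costs. Over a long range of loads where $f$ is almost constant or almost linear, our phases no longer separate, and the components no longer have bounded size.
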